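# Minimax Rates for Sparse Reduced-rank Linear Discriminant Analysis with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear discriminant analysis with $n$ observations, $p$ predictors and $K$ classes, when the discriminant subspace has dimension $d$ and involves $s$ predictors. For separated classes with comparable priors, we show that the minimax excess classification error is of order $\min[1,\{d(s+K)+s\log(p/s)\}/n]$. All five quantities may diverge, and the class separation need not be bounded above. Under explicit sample size and eigenvalue conditions, a polynomial-time procedure that knows neither $s$ nor $d$ attains this rate, with $\log p$ in place of $\log(p/s)$. It also selects the true rank and estimates the subspace at the optimal rate.

**Key words and phrases:** Dimension reduction, discriminant analysis, minimax rate, rank selection, Wilks' lambda.

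## 1 Introduction

With many classes, linear discriminant analysis (LDA) can be simplified in two ways: few predictors may matter, and the class means may differ in few directions. Zeng, Zhang and Mai (2023) combined the two in a convex estimator, LSLDA, with a group lasso and a nuclear norm penalty. Their main theorem fixes $K$, $d$ and the smallest nonzero singular value of the coefficient matrix $B$. With $\tau=\max(\|B\|_{2,1}+\|B\|_\star,2K^{1/2})$, it gives rank consistency, a squared subspace error of order $\tau^2(\log p/n)^{1/2}$, and an excess classification error of order $\{\tau^2(\log p/n)^{1/2}\}^{1/3}$. Since $K$ is fixed, the theorem cannot show what is gained from a low rank.

Sharper results are available in several settings. Cai and Zhang (2019) obtained the optimal excess error $s\log p/n$ for two classes and extended the upper bound to fixed $K$. Gaynanova (2020) let $K$ diverge and estimated the coefficients at rate $Ks\log p/n$. The closest classification result is that of Bing, Li and Wegkamp (2026), who allow diverging $K$ and treat sparsity and low rank separately. Their lasso bound contains the term $K^2s\log(n\vee p)\log n/n$, for class distances of constant order. Tan, Shi and Yu (2020), Lin et al. (2021) and Zeng, Mai and Zhang (2024) obtained optimal subspace rates in sufficient dimension reduction. In multivariate regression, Bunea, She and Wegkamp (2012) showed that the two structures together reduce the parameter count from $sK$ to $d(s+K)$.

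We prove that this reduced count governs the classification error, and that it can be attained efficiently. For example, let $d$ be fixed, $K=n^{3/4}$, $s=n^{1/2}$, $p$ be polynomial in $n$, and the nonzero discriminant eigenvalues be bounded below. Any bound containing $sK/n$ then diverges, whereas our polynomial-time classifier has the optimal excess error $O(n^{-1/4})$. The estimator differs from LSLDA: it runs a stepwise search twice.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Sections S1–S5.

## 2 Methodology

### 2.1 Model and notation

Let $\Pr(Y=k)=\pi_k$ and $X\mid(Y=k)\sim N(\mu_k,\Sigma)$ in $\mathbb R^p$, where $p\ge2$. With $\mu=\sum_k\pi_k\mu_k$, put
$$U=\{\pi_1^{1/2}(\mu_1-\mu),\ldots,\pi_K^{1/2}(\mu_K-\mu)\},\qquad B=\Sigma^{-1}U .$$
Let $d=\operatorname{rank}(B)$, let $\beta$ be an orthonormal basis of $\operatorname{span}(B)$, and let $\lambda_1\ge\cdots\ge\lambda_d$ be the nonzero eigenvalues of $U^\top\Sigma^{-1}U$.

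The subspace distance is $D^2(\beta,\widehat\beta)=\|P_\beta-P_{\widehat\beta}\|_F^2/(2d)$, where $P_\beta$ is the orthogonal projection onto $\operatorname{span}(\beta)$. The Bayes error is $R$, and $R_n$ is the error of a fitted rule given the training data. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $G_S$ for the rows of a matrix $G$ indexed by $S$.

We condition on the class sizes $n_k$. Set $\widehat\pi_k=n_k/n$ and $h^2=\sum_k(\widehat\pi_k^{1/2}-\pi_k^{1/2})^2$, which is zero under proportional sampling.

Form three disjoint folds, each with $\lfloor\min_kn_k/3\rfloor$ observations per class. Let $N$ be the size of a fold and $m=N-K$. Choose $J\in\mathbb R^{K\times(K-1)}$ with orthonormal columns orthogonal to the vector of ones, and set
$$\Theta=K^{-1/2}(\mu_1,\ldots,\mu_K)J .$$
Fold $i$ gives the sample version $\widehat\Theta^{(i)}$ and the pooled covariance $\widehat\Sigma^{(i)}$, with divisor $m$. Finally, let
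$$\omega(r)=(r\log p)^{1/2}+\log p .$$

### 2.2 The algorithm

Given $\widehat G\in\mathbb R^{p\times r}$ and $\widehat\Sigma$, put $W=m\widehat\Sigma$, $\overline W=W+N\widehat G\widehat G^\top$ and $t=C_0\omega(r)$, where $C_0$ is the only tuning constant. Define
$$\ell(S)=\log\frac{\det\overline W_{SS}}{\det W_{SS}},\qquad \Psi(S)=\ell(S)-|S|\log\Big(1+\frac{r+t}{m}\Big).$$
The *search* starts from $S=\emptyset$. It adds, deletes or exchanges one variable whenever this increases $\Psi$ by more than $1/m$ and keeps $|S|\le\bar k=\lfloor m/t\rfloor$. It stops when no such move exists.

**Algorithm 1.**

1. Run the search on $(\widehat\Theta^{(1)},\widehat\Sigma^{(1)})$, with $r=K-1$, and call the result $S$. Let $\widehat d$ be the number of squared singular values of $(\widehat\Sigma^{(1)}_{SS})^{-1/2}\widehat\Theta^{(1)}_S$ that exceed $(r+|S|t)/N$. Collect the corresponding right singular vectors in $\widehat V$.
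2. Run the search on $(\widehat\Theta^{(2)}\widehat V,\widehat\Sigma^{(2)})$, with $r=\widehat d$, to obtain a new $S$. Set $\widehat B_S=(\widehat\Sigma^{(2)}_{SS})^{-1}\widehat\Theta^{(2)}_S\widehat V$ and $\widehat B_{S^c}=0$. Let $\widehat\beta$ be an orthonormal basis of $\operatorname{span}(\widehat B)$, empty if $\widehat d=0$.
3. Fit classical LDA to $\widehat\beta^\top X$ on the third fold, with priors $\widehat\pi_k$.

The search is a form of stepwise selection by Wilks' lambda (Jennrich 1977). Our analysis compares forward and backward gains, as Zhang (2011) did for regression. Abramovich and Pensky (2019) used thresholds on the scale $\omega(K)$ to screen variables one at a time. The use of a pilot fit to compress the response comes from Gao, Ma and Zhou (2017) and Ma, Ma and Sun (2020).

### 2.3 Alternative algorithm

When $s$ and $d$ are known, the search can be replaced by enumeration.

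**Algorithm 2.** For every $S$ of size $s$, let $\widehat V$ hold the top $d$ right singular vectors of the matrix in Step 1. Compute $\widehat B$ on the same $S$ by the formula in Step 2, and take a basis $b$ of its span. Among these candidates, let $\widehat\beta$ maximize
$$\ell(b)=\log\det(b^\top\overline Wb)-\log\det(b^\top Wb),$$
computed from $(\widehat\Theta^{(3)},\widehat\Sigma^{(3)})$. Then apply Step 3. If a required inverse does not exist, return any rule.

## 3 Theoretical properties

We use the following assumptions, in which $M,T,Q\ge1$ are constants.

**(A1)** (Bounded eigenvalues) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**(A2)** (Comparable classes) For all $k$, $1/(TK)\le\pi_k\le T/K$ and $n_k\ge\max\{6,n/(2TK)\}$.

**(A3)** (Separated classes) For $j\ne k$, $(\mu_j-\mu_k)^\top\Sigma^{-1}(\mu_j-\mu_k)\ge1/Q$.

**(A4)** (Approximate sparsity) For an integer $s\ge d$, some set $S_*$ has $|S_*|\le s$ and $\|B_{S_*^c}\|_F^2\le s\log p/n$.

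Zeng, Zhang and Mai (2023) also bound the distances in (A3) above by $Q$. By a volume comparison this forces $K\le(1+2Q)^d$, so it must be dropped to allow many classes at a fixed rank.

**Theorem 1.** *Assume (A1), (A2) and (A4), and let $C_0$ exceed a constant depending on $M$ and $T$. Put*
$$\varepsilon=s\,\omega(K)/n,\qquad \psi=s(d+\log p)/n .$$
*There are positive constants $c,C_1,C$, depending only on $M,T,Q,C_0$, such that if $\varepsilon+\psi\le c$, then Algorithm 1 has the following properties with probability at least $1-Cp^{-2}$.*

*(i) $\widehat d\le d$, and $\widehat d=d$ if $\lambda_d\ge C_1\varepsilon$.*

*(ii) If $\lambda_d\ge C_1(\varepsilon+\psi)$, then $\widehat\beta$ has $d$ columns and*
$$d\,D^2(\beta,\widehat\beta)\le C\,\frac{s(d+\log p)}{n}\Big(1+\frac1{\lambda_d}+\frac{K}{n\lambda_d^2}\Big).$$

*(iii) If (A3) holds and $d_0=\#\{i\le d:\lambda_i<C_1\varepsilon\}$, then*
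$$R_n-R\le C\Big\{\frac{d(s+K)+s\log p}{n}+d_0\varepsilon+h^2\Big\}.$$

*(iv) Each search makes at most $Cn^2\log(2+\lambda_1)$ moves.*

The statistical bounds involve neither $\lambda_1$ nor $\lambda_1/\lambda_d$. The term $d_0\varepsilon$ vanishes when $\lambda_d\ge C_1\varepsilon$. It is at most $2dK/n$, whatever the eigenvalues, when $K\ge s^2\log p$.

The corollary below returns to the setting of the LSLDA theorem.

**Corollary 1.** *Let the pairs $(X_i,Y_i)$ be independent and identically distributed, and assume (A1), (A3) and the bounds on $\pi_k$ in (A2).*

*(i) If $n\ge CK\log(Kp)$, Theorem 1 holds without the condition on $n_k$ and without the term $h^2$.*

*(ii) Let $K$ be fixed, $\lambda_d$ be bounded below and $\tau^2\log p\le cn$. With probability at least $1-Cp^{-2}$,*
$$\widehat d=d,\qquad D^2(\beta,\widehat\beta)+(R_n-R)\le C\tau(\log p/n)^{1/2}.$$

Both LSLDA rates are thus improved, and consistency requires $\tau^2\log p=o(n)$ instead of $\tau^4\log p=o(n)$.

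Enumeration removes the conditions on $\Sigma$, $\varepsilon$ and the eigenvalues.

**Theorem 2.** *Assume (A2) and (A3), let $\Sigma$ be any positive definite matrix, and let $B$ have at most $s\le p$ nonzero rows. With probability at least $0.99$, Algorithm 2 satisfies*
$$R_n-R\le C\Big\{\frac{d(s+K)+s\log(ep/s)}{n}+h^2\Big\},$$
*where $C$ depends only on $T$ and $Q$.*

For the lower bounds, take $\pi_k=1/K$ and $n_k=n/K$. Let $\mathcal P(\lambda)$ consist of the models that satisfy (A1) with $M=2$, in which $B$ has rank $d$ and at most $s$ nonzero rows, and $\lambda_d\ge\lambda$. Let $\mathcal P'(\lambda)$ be the subclass that satisfies (A3) with $Q=1$.

**Theorem 3.** *Let $s\ge2d$, $p\ge4s$, $K\ge2d+2$ and $\lambda>0$. There is an absolute constant $c>0$ such that the following hold.*

*(i) For every estimator, some model in $\mathcal P(\lambda)$ gives, with probability at least $1/8$,*
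$$d\,D^2(\beta,\widehat\beta)\ge c\min\Big[1,\frac{s\{d+\log(p/s)\}}{n}\Big(1+\frac1\lambda+\frac K{n\lambda^2}\Big)\Big].$$

*(ii) For every classifier, some model in $\mathcal P'(\lambda)$ gives, with probability at least $1/8$,*
$$R_n-R\ge c\min\Big\{1,\frac{dK+s\min(d,1/\lambda)+s\log(p/s)}{n}\Big\}.$$

Theorem 2 and Theorem 3(ii) with $\lambda=1/d$ show that, in this range and for $n\ge6K$, the minimax excess error without an eigenvalue restriction is of order
$$\min\Big\{1,\frac{d(s+K)+s\log(p/s)}{n}\Big\}.$$

Suppose next that $\log(p/s)\asymp\log p$. Theorem 1(ii) is then optimal throughout its range. Its last term is the price of many classes. Analogous terms occur in singular subspace estimation (Cai and Zhang 2018) and in multi-task regression (Niu et al. 2024).

Theorem 1(iii) is optimal over $\mathcal P'(\lambda)$, for $\lambda\ge C_1\varepsilon$, if any one of $\lambda\lesssim1/d$, $d\lesssim\log p$ or $s\lesssim K$ holds. The first of these covers every $\lambda$ permitted by the two-sided version of (A3), under which $\sum_i\lambda_i\le Q/2$.

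## 4 Discussion

The classification bounds rest on Lemma 4, which bounds the excess error by a squared Hellinger distance with a constant free of $K$ and $p$. Applied to the score bounds (S6.24)–(S6.25) of Zeng, Zhang and Mai (2023), it also removes the cube root for LSLDA itself.

There is evidence that the scale $sK^{1/2}/n$ in Theorem 1(i) is a computational barrier. Let $Z_1,\ldots,Z_K$ be drawn from $N(0,I+\theta vv^\top)$, where $v$ is an $s$-sparse unit vector. Set $X_{ki}=(K/n)^{1/2}Z_k+\xi_{ki}-\bar\xi_k$, $i\le n/K$, with independent standard normal vectors $\xi_{ki}$. Given the factor scores, this is an LDA sample of rank one with $\lambda_1$ of order $\theta K/n$, or of rank zero if $\theta=0$. Rank recovery for $\lambda_1\ll sK^{1/2}/n$ would therefore detect a spike $\theta\ll s/K^{1/2}$. For sufficiently sparse $v$, this is conjectured to be impossible in polynomial time (Berthet and Rigollet 2013; Gao, Ma and Zhou 2017). None of our theorems uses the conjecture.

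We do not determine the exact classification rate over the restricted class $\mathcal P'(\lambda)$ when $\lambda\gg1/d$, $d\gg\log p$ and $s\gg K$ all hold.

## S1 Auxiliary lemmas

Throughout, $c$ and $C$ denote positive constants whose values may change.

**Lemma 1.** *Let $x\ge1$ and let $Z$ be a $q\times r$ standard Gaussian matrix. Each of the following fails with probability at most $Ce^{-x}$.*

*(a) If $\xi\sim N(\theta,\Xi)$ in $\mathbb R^l$, then $\big||\xi|^2-|\theta|^2-\operatorname{tr}\Xi\big|\le|\theta|^2/2+C\|\Xi\|\{(lx)^{1/2}+x\}$.*

*(b) $\|ZZ^\top-rI\|\le C[\{r(q+x)\}^{1/2}+q+x]$, and hence $\|Z\|^2\le C(r+q+x)$.*

*(c) If $O\in\mathbb R^{q\times l}$ is fixed, $\|O\|\le1$ and $ql+x\le r$, then $\|(ZZ^\top/r-I)O\|_F^2\le C(ql+x)/r$.*

*Proof.* Part (a) follows from Lemma 1 of Laurent and Massart (2000) and the normal tail bound for the linear term. Part (b) is Theorem 4.6.1 of Vershynin (2018).

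For (c), the inner product of the matrix with a fixed $A$, $\|A\|_F=1$, is an average of $r$ independent centered Gaussian quadratic forms. Their matrix $OA^\top$ has Frobenius norm at most one. Apply Bernstein's inequality over a $1/2$-net of such $A$, of size at most $5^{ql}$. □

For $G\in\mathbb R^{p\times r}$, define $\Lambda=G^\top\Sigma^{-1}G$ and $\Lambda_S=G_S^\top\Sigma_{SS}^{-1}G_S$. For disjoint sets $A$ and $S$, put
$$L(A\mid S)=\operatorname{tr}\{(I+\Lambda_S)^{-1}(\Lambda_{S\cup A}-\Lambda_S)\},\qquad L(S)=L(S^c\mid S).$$
The function $L(S)$ decreases as $S$ grows.

Let $\Sigma'=\Sigma_{AA}-\Sigma_{AS}\Sigma_{SS}^{-1}\Sigma_{SA}$ and $\nu=G_A-\Sigma_{AS}\Sigma_{SS}^{-1}G_S$. Block inversion gives
$$\Lambda_{S\cup A}-\Lambda_S=\nu^\top\Sigma'^{-1}\nu=\Gamma_A^\top\Sigma'\Gamma_A,\qquad \Gamma=\Sigma_{S\cup A,S\cup A}^{-1}G_{S\cup A}.\tag{S1.1}$$
Under (A1), the eigenvalues of $\Sigma'$ lie in $[1/M,M]$.

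In all our applications, $r\le m\le N\le2m$ and the columns of $\widehat G-G$ are independent $N(0,\Sigma/N)$. Independently of these, $W=E^\top E$, where $E$ has $m$ independent $N(0,\Sigma)$ rows. Write
$$Z_S=N^{1/2}\Sigma_{SS}^{-1/2}(\widehat G-G)_S,\qquad \Delta_S=\Sigma_{SS}^{-1/2}\widehat\Sigma_{SS}\Sigma_{SS}^{-1/2}-I .$$
The next lemma quantifies the classical test for additional information (Rao 1973).

**Lemma 2.** *Assume (A1). Let $A$ and $S$ be fixed and disjoint, with $|A|=q$ and $|S|+q\le m$. The Schur complements of the $S$ blocks of $W$ and $\overline W$, restricted to $A$, can be written as $W'$ and $W'+H^\top H$. Conditionally on the data in the coordinates $S$:*

- *$W'$ is Wishart with scale $\Sigma'$ and $m-|S|$ degrees of freedom;*
- *$H\in\mathbb R^{r\times q}$ is independent of $W'$ and has independent Gaussian rows with covariance $\Sigma'$;*
- *if $\|\Delta_S\|\le1/2$ and $\|Z_S\|^2\le Cm$, the mean $H_0$ of $H$ satisfies $cNL(A\mid S)\le\|H_0\|_F^2\le CNL(A\mid S)$.*

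*Proof.* Stack $N^{1/2}\widehat G^\top$ above $E$ to form $F$, so that $\overline W=F^\top F$. Gaussian regression gives
$$F_{\cdot A}=F_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{SA}+\binom{N^{1/2}\nu^\top}{0}+F',$$
where $F'$ has independent $N(0,\Sigma')$ rows and is independent of $F_{\cdot S}$.

The null space of $F_{\cdot S}^\top$ contains $\{0\}\times\ker(E_{\cdot S}^\top)$ with codimension $r$. Let $O_1$ be an orthonormal basis of the smaller space, and let $O_2$ complete it to one of the larger. Then $W'=F_{\cdot A}^\top O_1O_1^\top F_{\cdot A}$ and $H=O_2^\top F_{\cdot A}$ have the stated laws.

By the Woodbury identity, the upper left $r\times r$ block of the projection onto the larger space is $(I+N\widehat G_S^\top W_{SS}^{-1}\widehat G_S)^{-1}$. Hence
$$\|H_0\|_F^2=N\operatorname{tr}\{\nu(I+N\widehat G_S^\top W_{SS}^{-1}\widehat G_S)^{-1}\nu^\top\}.$$
On the stated event, the matrix being inverted lies between $c(I+\Lambda_S)$ and $C(I+\Lambda_S)$. Now use (S1.1). □

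The proof of the next lemma adds a polynomial weight to the argument of Nazarov (2003) for the Gaussian perimeter of a polytope.

**Lemma 3.** *Let $z\sim N(0,I)$ and $g(z)=\max_i(\delta_i^\top z-|\delta_i|^2/2+a_i)$. Suppose the $\delta_i$ are finitely many and distinct, $|\delta_i|^2\ge1/Q$ and $|a_i|\le2\log T$. For every nonnegative polynomial $w$ of degree at most eight and every $0<u\le1$,*
$$\mathrm E\{w(z)I(|g(z)|\le u)\}\le Cu\,\mathrm Ew(z),$$
*where $C$ depends only on $T$ and $Q$.*

*Proof.* Let $\varphi$ be the density of $z$ and let $o_i=\delta_i/|\delta_i|$. Let $F_{i,v}$ be the part of $\{g=v\}$ where index $i$ attains the maximum. By Fubini's theorem, the left side equals
$$\int_{-u}^u\sum_i|\delta_i|^{-1}\Big(\int_{F_{i,v}}w\varphi\Big)\,dv .$$
Consider the prisms $\{y+bo_i:y\in F_{i,v},\,b>0\}$. The projection of $y+bo_i$ onto the convex set $\{g\le v\}$ is $y$. Two prisms can therefore meet only if their defining hyperplanes coincide, which happens for finitely many $v$.

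On $F_{i,v}$ we have $o_i^\top y=|\delta_i|/2+(v-a_i)/|\delta_i|\le C|\delta_i|$. Thus $\varphi(y+bo_i)\ge c\varphi(y)$ for $0\le b\le1/|\delta_i|$. Equivalence of norms on univariate polynomials of degree at most eight gives
$$w(y)\le C|\delta_i|\int_0^{1/|\delta_i|}w(y+bo_i)\,db .$$
Hence the $i$th summand is at most $C$ times the integral of $w\varphi$ over its prism. Summing over the disjoint prisms and integrating in $v$ proves the claim. □

**Lemma 4.** *Assume (A3) and the bounds on $\pi_k$ in (A2). Let $f_k$ be $\pi_k$ times the density of $N(\mu_k,\Sigma)$. Let $\widehat f_k=f_k\exp(\chi_k)$, where each $\chi_k$ is a polynomial of degree at most two. Then the rule $\operatorname{argmax}_k\widehat f_k$ has excess error at most*
$$C\sum_k\int(f_k^{1/2}-\widehat f_k^{1/2})^2,$$
*where $C$ depends only on $T$ and $Q$.*

*Proof.* At a given point, let $k$ be the Bayes label and $j$ the fitted label. The excess error is the integral of $f_k-f_j$.

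Suppose first that $\log(f_k/f_j)>1$. Since $\widehat f_j\ge\widehat f_k$,
$$f_k\le C(f_k^{1/2}-f_j^{1/2})^2\le C\sum_l(f_l^{1/2}-\widehat f_l^{1/2})^2,$$
which integrates to the desired bound.

Suppose next that $j\ne k$ and $\log(f_k/f_j)\le1$. Put $g_l=\max_{i\ne l}\log(f_i/f_l)$ and $\xi_l=\min(1,2|\chi_l|)$. Choose $l\in\{j,k\}$ with the larger $|\chi_l|$. Since $\log(f_k/f_j)\le\chi_j-\chi_k$, we have
$$|g_l|\le\log(f_k/f_j)\le\xi_l,\qquad f_k-f_j\le e\,\xi_lf_l .$$
This region therefore contributes at most $e\sum_l\pi_l\mathrm E_l\{\xi_lI(|g_l|\le\xi_l)\}$, where $\mathrm E_l$ is expectation in class $l$.

Let $\sigma_l^2=\mathrm E_l\chi_l^2$. Gaussian hypercontractivity gives $\mathrm E_l\chi_l^4\le81\sigma_l^4$. After whitening, $g_l$ has the form required in Lemma 3. Apply that lemma with $w=1$ on $\{\xi_l\le\sigma_l\}$, and with $w=\chi_l^4$ on $\{2^i\sigma_l<\xi_l\le2^{i+1}\sigma_l\}$. This yields
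$$\mathrm E_l\{\xi_lI(|g_l|\le\xi_l)\}\le C\sigma_l^2+C\sum_{i\ge0}(2^i\sigma_l)^2\,2^{-4i}\le C\sigma_l^2 .$$
The left side is also at most one.

Finally, the Paley–Zygmund inequality gives $\Pr_l(|\chi_l|\ge\sigma_l/2)\ge c$. Hence $\min(1,\sigma_l^2)\le C\,\mathrm E_l\{\exp(\chi_l/2)-1\}^2$. Multiplying by $\pi_l$ and summing completes the proof. □

## S2 Proof of Theorem 1

By (A2), $n/(8T)\le N\le n$ and $m\ge N/2\ge K$. A variance is the minimum of the mean squared deviation over all centers, so
$$T^{-1}UU^\top\preceq\Theta\Theta^\top\preceq T\,UU^\top .$$
Thus $\Sigma^{-1}\Theta$ has the same span as $B$, and the eigenvalues of $\Theta^\top\Sigma^{-1}\Theta$ are within a factor $T$ of the $\lambda_i$.

Both searches have $G=\Theta V$ for a matrix $V$ with orthonormal columns, once we condition on the first fold in the second search. By (A4) and (S1.1),
$$\operatorname{rank}(G)\le s,\qquad \operatorname{tr}(\Lambda-\Lambda_{S_*})\le Cs\log p/N .\tag{S2.1}$$

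For each $S$ with $|S|\le\bar k+1$, we apply Lemma 1 with $x=2(|S|+1)\log p$. Note that $x/m\le6/C_0$. Let $\mathcal H$ be the event that all these applications hold. In particular, on $\mathcal H$,
$$\|\Delta_S\|\le C(x/m)^{1/2}\le1/2,\qquad\|Z_S\|^2\le C(r+x)\le Cm .$$
We choose $C_0$ first, then $C_1$ large, and then the constant $c$ of the theorem small. The last choice makes $\bar k/s$ as large as needed and ensures $t\le m$.

The proof has four parts. Part I analyzes the search, Part II treats the rank and the subspace, and Part III treats classification. These work on $\mathcal H$, whose probability is bounded in Part IV.

### Part I: The output of the search

Write $\omega=\omega(r)$. Define $u(j\mid S)$ by
$$\ell(S\cup\{j\})-\ell(S)=\log[1+\{r+u(j\mid S)\}/m],$$
and put
$$u^+(S)=\max\{0,\max_{j\notin S}u(j\mid S)\},\qquad u^-(S)=\min_{j\in S}u(j\mid S\setminus\{j\}).$$

**Lemma 5.** *On $\mathcal H$, every $S$ with $|S|\le\bar k+1$ satisfies*
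$$NL(S)\le C\{su^+(S)+(s+|S|)\omega\}.\tag{S2.2}$$
*If also $|S|\ge(2+4M^2)s$, then*
$$u^-(S)\le C\{NL(S)/|S|+\omega\}.\tag{S2.3}$$
*These constants do not depend on $C_0$.*

*Proof.* For (S2.2), let $A=S_*\setminus S$ and $q=|A|$. By (S2.1), $L(S)\le L(A\mid S)+Cs\log p/N$, so we may assume $q\ge1$.

In the notation of Lemma 2, $r+u(j\mid S)=m|He_j|^2/W'_{jj}$ for $j\in A$. Summing over $A$ gives
$$\|H\|_F^2\le\{r+u^+(S)\}\operatorname{tr}(W')/m .$$
By Lemma 1(a),
$$\|H\|_F^2\ge\|H_0\|_F^2/2+r\operatorname{tr}\Sigma'-C\{(rqx)^{1/2}+x\},$$
$$\operatorname{tr}(W')/m\le\operatorname{tr}\Sigma'+C\{(qx/m)^{1/2}+x/m\}\le Cq .$$
The terms $r\operatorname{tr}\Sigma'$ cancel. Since $r\le m$, we obtain $\|H_0\|_F^2\le C\{qu^+(S)+(rqx)^{1/2}+x\}$. Lemma 2 now gives (S2.2).

For (S2.3), we first choose a nonrandom block of unimportant variables in $S$. Let $w_j$ be the squared norm of row $j$ of $\Sigma_{SS}^{-1}G_S(I+\Lambda_S)^{-1/2}$, and let $\rho=\sum_{j\in S\setminus S_*}w_j$. By (S1.1),
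$$\rho\le M\operatorname{tr}\{(I+\Lambda_S)^{-1}(\Lambda_S-\Lambda_{S\cap S_*})\}\le Ms .$$
Applying (S1.1) to the complements of $S$, $S_*$ and $S\cap S_*$ gives
$$\Lambda-\Lambda_{S\cap S_*}\preceq M^2\{(\Lambda-\Lambda_S)+(\Lambda-\Lambda_{S_*})\}.$$
Consequently,
$$\rho\le C\{L(S)+s\log p/N\}.\tag{S2.4}$$

Let $q=\lfloor|S|/(2+4M\rho)\rfloor\ge1$, and let $A$ hold the $q$ indices of $S\setminus S_*$ with the smallest $w_j$. Since $|S\setminus S_*|\ge|S|/2$,
$$\operatorname{tr}\{(I+\Lambda_S)^{-1}(\Lambda_S-\Lambda_{S\setminus A})\}\le2Mq\rho/|S|\le1/2 .$$
It follows that $I+\Lambda_{S\setminus A}\succeq(I+\Lambda_S)/2$. Lemma 2, applied to $A$ and $S\setminus A$, then gives $\|H_0\|_F^2\le CNq\rho/|S|$.

Put $\Omega=mW'^{-1}$. For $j\in A$, the Schur complement of $\overline W$ given $S\setminus\{j\}$ is the minimum of $v^\top(W'+H^\top H)v$ over $v_j=1$. The corresponding minimum for $W$ is attained at $v=\Omega e_j/\Omega_{jj}$. Using this $v$ in both gives
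$$r+u(j\mid S\setminus\{j\})\le|H\Omega e_j|^2/\Omega_{jj}.$$

Let $\Delta=W'/m-\Sigma'$. Lemma 1(b) gives $\|\Delta\|\le C(x/m)^{1/2}$, so the eigenvalues of $\Omega$ lie in $[1/(2M),2M]$. Summing over $A$ and applying Lemma 1(a) given $W'$, we get
$$\{r+u^-(S)\}\operatorname{tr}\Omega\le\|H\Omega\|_F^2\le r\operatorname{tr}(\Omega\Sigma'\Omega)+C\{\|H_0\|_F^2+(rqx)^{1/2}+x\}.$$
The terms proportional to $r$ nearly cancel, because
$$|\operatorname{tr}(\Omega\Sigma'\Omega)-\operatorname{tr}\Omega|=|\operatorname{tr}(\Omega^2\Delta)|\le|\operatorname{tr}(\Sigma'^{-2}\Delta)|+Cq\|\Delta\|^2\le C\{(qx/m)^{1/2}+qx/m\}.$$
The last step applies Lemma 1(a) to $\operatorname{tr}(\Sigma'^{-2}W')$ and uses $\|\mathrm E\Delta\|\le M|S|/m$.

Now divide by $\operatorname{tr}\Omega\ge q/(2M)$. Since $x/q\le C(1+\rho)\log p$ and $rx/m\le C\omega^2|S|/m\le C\omega$, we obtain
$$u^-(S)\le C\{N\rho/|S|+(1+\rho)\omega\}.$$
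Together with $\omega\le CN/|S|$ and (S2.4), this proves (S2.3). □

**Lemma 6.** *On $\mathcal H$, the output $S$ of the search satisfies $|S|\le Cs$ and $L(S)\le Cs\,\omega(r)/n$.*

*Proof.* We first show that
$$NL(S)\le C(st+|S|\omega),\tag{S2.5}$$
with $C$ free of $C_0$. If $|S|<\bar k$ or $|S|=p$, the absence of an improving addition gives $u^+(S)\le t+6$, and (S2.2) applies.

Otherwise $|S|=\bar k$. Add the variable with the largest $u(j\mid S)$ to form $S'$. Removing the least important variable of $S'$ either returns $S$ or completes an exchange. Hence
$$m+r+u(j\mid S)\le e^{1/m}\{m+r+u^-(S')\}.$$
By (S2.3) and $L(S')\le L(S)$,
$$u^+(S)\le2\max\{u^-(S'),0\}+4\le C\{NL(S)/\bar k+\omega\}.$$
Insert this into (S2.2). Since $\bar k/s$ is large, the term containing $L(S)$ can be moved to the left, which proves (S2.5).

If $|S|\ge(2+4M^2)s$, the absence of an improving deletion, (S2.3) and (S2.5) give
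$$t-3\le u^-(S)\le C(st/|S|+\omega).$$
For large $C_0$ this forces $|S|\le2Cs$. The bound on $L(S)$ then follows from (S2.5). □

On $\mathcal H$ we also have $\Psi(S)\le\ell(S)\le Cm\log(2+\lambda_1)$ for every admissible $S$. Since $\Psi(\emptyset)=0$ and each move gains more than $1/m$, assertion (iv) follows.

### Part II: Rank selection and subspace estimation

From now on, $\Lambda=\Theta^\top\Sigma^{-1}\Theta$.

**Lemma 7.** *On $\mathcal H$, we have $\widehat d\le d$ and*
$$\|\Sigma^{-1/2}\Theta(I-\widehat V\widehat V^\top)\|^2\le C(K/n+\varepsilon).\tag{S2.6}$$
*If $\lambda_d\ge C_1\varepsilon$, then $\widehat d=d$, and the smallest eigenvalue $\gamma$ of $\widehat V^\top\Lambda\widehat V$ satisfies*
$$\gamma^{-1}\le C\{\lambda_d^{-1}+K/(n\lambda_d^2)\}.$$

*Proof.* Let $S$ be the output of the first search and $r=K-1$. Put $A=\Sigma_{SS}^{-1/2}\Theta_S$ and $\widehat A=A+N^{-1/2}Z_S$, so that $A^\top A=\Lambda_S$. Define
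$$F=\widehat A\widehat A^\top-(r/N)(I+\Delta_S).$$
Then $\widehat d$ is the number of generalized eigenvalues of $(F,I+\Delta_S)$ that exceed $|S|t/N$.

Let $V_0$ be an orthonormal basis of the row space of $A$. It has at most $|S|$ columns. For a unit vector $u$, put $\alpha=|A^\top u|^2$. Then
$$N^{-1/2}|u^\top AZ_S^\top u|\le\alpha/4+\|Z_SV_0\|^2/N .$$
Applying Lemma 1(b) to $Z_SV_0$, $Z_S$ and $\Delta_S$ gives, for all unit $u$,
$$|u^\top A\widehat A^\top u-\alpha|\le\alpha/4+\eta,\qquad|u^\top Fu-\alpha|\le\alpha/2+\eta .\tag{S2.7}$$
Here $\eta=C|S|\omega(r)/N$, with $C$ free of $C_0$. On $\ker(A^\top)$, which has codimension at most $d$, the generalized Rayleigh quotient is at most $2\eta\le|S|t/N$. Hence $\widehat d\le d$.

By Lemma 6,
$$\Lambda\preceq\Lambda_S+C\varepsilon(I+\Lambda_S).\tag{S2.8}$$
A unit vector $v$ orthogonal to $\widehat V$ has $|\widehat Av|^2\le2(r+|S|t)/N$. The bound on $\|Z_S\|$ then gives $v^\top\Lambda_Sv\le C(K/n+\varepsilon)$, and (S2.8) yields (S2.6).

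Now suppose $\lambda_d\ge C_1\varepsilon$. By (S2.8), the $d$th eigenvalue of $\Lambda_S$ is at least $\lambda_d/(4T)$. By (S2.7), the $d$th generalized eigenvalue is at least $c\lambda_d>|S|t/N$. So $\widehat d=d$.

Every unit vector in $\operatorname{span}(\widehat V)$ has the form $v=\widehat A^\top u/|\widehat A^\top u|$, with $u$ a unit vector in the span of the top $d$ generalized eigenvectors. Such a $u$ has $u^\top Fu\ge c\lambda_d$. By (S2.7), this gives $\alpha\ge c\lambda_d\ge4\eta$ and
$$v^\top\Lambda v\ge|Av|^2\ge\frac{(u^\top A\widehat A^\top u)^2}{|\widehat A^\top u|^2}\ge\frac{\alpha^2}{8(\alpha+r/N)} .$$
The bound on $\gamma$ follows. □

**Lemma 8.** *Let $O=(I+\widehat V^\top\Lambda\widehat V)^{-1/2}$. On $\mathcal H$,*
$$\zeta:=\|\Sigma^{1/2}(\widehat B-\Sigma^{-1}\Theta\widehat V)O\|_F^2\le C\psi .$$

*Proof.* Let $G=\Theta\widehat V$, let $S$ be the output of the second search, and let $\Gamma$ equal $\Sigma_{SS}^{-1}G_S$ padded with zeros. By Lemma 6, the bias satisfies
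$$\|\Sigma^{1/2}(\Gamma-\Sigma^{-1}G)O\|_F^2=\operatorname{tr}\{O^2(G^\top\Sigma^{-1}G-G_S^\top\Sigma_{SS}^{-1}G_S)\}\le L(S)\le C\psi .$$
For the random part,
$$\Sigma_{SS}^{1/2}(\widehat B-\Gamma)_SO=(I+\Delta_S)^{-1}(N^{-1/2}Z_SO-\Delta_S\Sigma_{SS}^{-1/2}G_SO).\tag{S2.9}$$
Both $O$ and $\Sigma_{SS}^{-1/2}G_SO$ have operator norm at most one and at most $d$ columns. By Lemma 1(a) and (c), the squared Frobenius norm of (S2.9) is at most $C(|S|d+x)/m\le C\psi$. □

Lemma 7 proves (i). Under the condition of (ii), the columns of $\Sigma^{-1}\Theta\widehat VO$ span the same space as $\beta$, and the smallest squared singular value of this matrix is at least $\gamma/\{M(1+\gamma)\}$. Therefore
$$\|(I-P_{\widehat\beta})\beta\|_F^2\le C\zeta(1+\gamma^{-1})\le C\psi\Big(1+\frac1{\lambda_d}+\frac K{n\lambda_d^2}\Big).$$
Since $d\le s$, we have $\psi K/n\le3\varepsilon^2$. The right side is thus less than one, so $\widehat\beta$ has $d$ columns. The left side then equals $d\,D^2(\beta,\widehat\beta)$, which proves (ii).

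### Part III: The classification error

For a basis matrix $b$, define
$$\Lambda_b=\Theta^\top b(b^\top\Sigma b)^{-1}b^\top\Theta,\qquad L(b)=\operatorname{tr}\{(I+\Lambda_b)^{-1}(\Lambda-\Lambda_b)\}.$$
Let $\Xi=\Sigma^{-1/2}\Theta\Theta^\top\Sigma^{-1/2}$, with nonzero eigenvalues $\xi_1\ge\cdots\ge\xi_d$ and unit eigenvectors $v_1,\ldots,v_d$. Let $f(y)=y/(1+y)$.

**Lemma 9.** *Let $\kappa$ denote the left side of (S2.6), and let $P$ be the projection onto the orthogonal complement of $\operatorname{span}(\Sigma^{1/2}\widehat B)$. Then*
$$L_0:=\sum_{i\le d}f(\xi_i)|Pv_i|^2\le\zeta+\kappa\sum_{i\le d}|Pv_i|^2 .$$
*If $L_0\le1/2$, then $L(\widehat\beta)\le2L_0$.*

*Proof.* Put $\Xi'=\Sigma^{-1/2}\Theta\widehat V\widehat V^\top\Theta^\top\Sigma^{-1/2}$ and $P_0=\sum_iv_iv_i^\top$. Then $\Xi\preceq\Xi'+\kappa P_0$, and $P_0$ commutes with $\Xi'$. Since $f$ is operator monotone and $f(y+\kappa)\le f(y)+\kappa$, we get $f(\Xi)\preceq f(\Xi')+\kappa P_0$. Moreover,
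$$\operatorname{tr}\{Pf(\Xi')\}=\|P\Sigma^{-1/2}\Theta\widehat VO\|_F^2\le\zeta .$$
This proves the first claim.

For the second, note that $L_0=\operatorname{tr}\{(I+\Lambda)^{-1}(\Lambda-\Lambda_{\widehat\beta})\}$. So $L_0\le1/2$ implies $I+\Lambda_{\widehat\beta}\succeq(I+\Lambda)/2$. □

**Lemma 10.** *Assume (A2) and (A3). Let $b$ be fixed, with at most $d$ columns. Let $x\ge1$ satisfy $d^2+x\le cm$. With probability at least $1-Ce^{-x}$, Step 3 applied to $b^\top X$ has excess error at most*
$$C\{L(b)+(dK+x)/n+h^2\}.$$

*Proof.* After an affine change of variables, $\Sigma=I$, $\sum_k\mu_k=0$, and $b^\top X$ is equivalent to the first block $z_1$ of $X=(z_1,z_2)$. Split $\Theta$ and $\mu_k$ accordingly. Then $\Lambda_b=\Theta_1^\top\Theta_1$. The matrix $A=\Theta_2(I+\Lambda_b)^{-1}\Theta_1^\top$ satisfies
$$\|A\|_F^2+\|\Theta_2-A\Theta_1\|_F^2=L(b).$$

Extend the fitted Gaussian model for $z_1$ by taking $z_2\mid z_1\sim N(Az_1,I)$ in every class. This leaves the fitted rule unchanged. The Kullback–Leibler divergences from the true class laws to the extended ones, averaged with weights $\pi_k$, split into two parts.

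The part due to $z_2$ is
$$\tfrac12\Big(\|A\|_F^2+\sum_k\pi_k|\mu_{k2}-A\mu_{k1}|^2\Big)\le TL(b)/2 .$$
By Lemma 1, the fitted covariance $\widehat\Sigma_1$ of $z_1$ has $\|\widehat\Sigma_1-I\|\le1/2$, and the part due to $z_1$ is at most
$$C\Big(\|\widehat\Sigma_1-I\|_F^2+\sum_k\pi_k|\widehat\mu_{k1}-\mu_{k1}|^2\Big)\le C(dK+x)/n .$$

The squared Hellinger distance is at most the divergence. Replacing $\pi_k$ by $\widehat\pi_k$ adds at most $h$ to the Hellinger distance. Lemma 4 completes the proof. □

For $i\le d-d_0$, we have $f(\xi_i)\ge\min(1,C_1\varepsilon/T)/2$. By the choice of $C_1$ and $c$, this is at least twice the term $C\varepsilon$ in (S2.6). Lemmas 8 and 9 therefore give
$$L_0\le C(\psi+dK/n+d_0\varepsilon)+L_0/2 .$$
If $\psi+dK/n+d_0\varepsilon$ exceeds a small constant, (iii) is trivial. Otherwise $L(\widehat\beta)\le2L_0$, and (iii) follows from Lemma 10 with $x=2\log p$, conditionally on the first two folds.

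### Part IV: High-probability result

For each $S$, Lemma 1 was applied a bounded number of times. The sets $A$ in Lemma 5 and the matrices $V_0$ and $O$ are determined by $S$, the population and earlier folds. The remaining applications were made conditionally, as described in Lemmas 2 and 5. Hence
$$\Pr(\mathcal H^c)\le C\sum_{l\ge0}p^l\,p^{-2(l+1)}\le Cp^{-2}.$$
Lemma 10 adds a failure probability of at most $Cp^{-2}$. This completes the proof of Theorem 1. □

## S3 Proof of Corollary 1

Chernoff's inequality gives $n_k\ge n\pi_k/2$ for all $k$, except with probability at most $K\exp\{-n/(8TK)\}\le p^{-2}$. Agrawal (2020) proved that
$$\mathrm E\exp\{u\,\mathrm{KL}(\widehat\pi\,\|\,\pi)\}\le(1-u/n)^{-(K-1)},\qquad0\le u<n .$$
Taking $u=n/2$ gives $h^2\le\mathrm{KL}(\widehat\pi\,\|\,\pi)\le C(K+\log p)/n$ with probability at least $1-p^{-2}$. This proves (i).

For (ii), let $s=\max\{d,\lceil\tau(n/\log p)^{1/2}\rceil\}$, and let $S_*$ hold the $\min(s,p)$ rows of $B$ with the largest norms. Then $\|B_{S_*^c}\|_F^2\le\tau^2/s\le s\log p/n$, so (A4) holds. Also $\varepsilon+\psi\le C\tau(\log p/n)^{1/2}$, which is small enough that $\lambda_d\ge C_1(\varepsilon+\psi)$. Theorem 1 applies with $d_0=0$. □

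## S4 Proof of Theorem 2

Put $\psi_0=\{d(s+K)+s\log(ep/s)\}/n$. We may assume $\psi_0\le c$, since otherwise the claim is trivial.

We first find one good candidate. Let $S$ have size $s$ and contain the support of $B$, so that $\Lambda_S=\Lambda$. Use Lemma 1 with $x=C'(s+K)$, for a large constant $C'$. In the notation of Lemma 7, $A$ has rank $d$. Hence every unit $v$ orthogonal to $\widehat V$ has $|\widehat Av|^2\le C\|Z_S\|^2/N$, and so $\kappa\le C(s+K)/n$.

The bias in Lemma 8 is zero, and (S2.9) gives $\zeta\le C(sd+K)/n$. Neither calculation uses (A1). By Lemma 9, this candidate $b_*$ has $L(b_*)\le C\psi_0$.

Now condition on the first two folds and take $x=C's\log(ep/s)$. Fix a candidate $b$. The span of $(b,b_*,\beta)$ has dimension at most $3d$, and its matrix $\Lambda_{(\cdot)}$ equals $\Lambda$. Let $\ell_0$ be the value of $\ell$ on this span.

Choose $\Sigma$-orthonormal coordinates for the span, starting with a basis of $\operatorname{span}(b)$. Lemma 2 applies with $M=1$ and gives $\ell_0-\ell(b)=\log\det(I+HW'^{-1}H^\top)$. By Lemma 1, except with probability $Ce^{-x}$,
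$$\log\{1+\|H\|_F^2/(2m)\}\le\ell_0-\ell(b)\le2\|H\|_F^2/m,$$
$$cL(b)-C\psi_0\le\|H\|_F^2/m\le CL(b)+C\psi_0 .$$
The same argument with $b_*$ first gives $\ell_0-\ell(b_*)\le C\psi_0$. Therefore $\ell(b)\ge\ell(b_*)$ implies $L(b)\le C\psi_0$.

There are at most $(ep/s)^s$ candidates. For large $C'$, the bound on $L(b_*)$, this implication and Lemma 10 hold for all of them with probability at least $0.99$. Applying them to $\widehat\beta$ proves the theorem. □

## S5 Proof of Theorem 3

We use three standard facts (Tsybakov 2009, Chapter 2; Massart 2007, Lemma 4.10).

- If a finite family $\mathcal A$ has at least two members and pairwise divergences at most $0.1\log|\mathcal A|$, every test errs with probability at least $1/4$ under some member.
- The cube $\{\pm1\}^l$ contains at least $\max(2,e^{cl})$ points at mutual Hamming distance at least $cl$.
- The unit sphere of $\mathbb R^{p-d}$ contains at least $\max\{2,(p/s)^{cs}\}$ vectors with at most $s-d$ nonzero entries, at mutual distance at least $c$.

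Write $X=(X_1,X_2)$ with $X_1\in\mathbb R^d$. Below, $\delta>0$ is at most a small absolute constant.

### Part I: Subspace estimation

The last two facts give a family $\mathcal A$ of $(p-d)\times d$ matrices with $\log|\mathcal A|\ge cs\{d+\log(p/s)\}$. Its members have unit Frobenius norm, at most $s-d$ nonzero rows, and mutual distances at least $c$.

Let $P_A$ be the projection onto the span of $\binom{I}{\delta A}$. For distinct members,
$$\|P_A-P_{A'}\|_F^2=2\delta^2\|(I+\delta^2A'A'^\top)^{-1/2}(A-A')(I+\delta^2A^\top A)^{-1/2}\|_F^2\asymp\delta^2 .$$
Fix $m_1,\ldots,m_K\in\mathbb R^d$ with mean zero and $K^{-1}\sum_km_km_k^\top=\lambda I$. Each of the following families has discriminant projection $P_A$.

(a) In class $k$, let $(X_1+\delta A^\top X_2,X_2)\sim N\{(m_k,0),I\}$. Then (A1) holds with $M=2$, $\Sigma^{-1}\mu_k=(m_k,\delta Am_k)$ and $\lambda_d=\lambda$. The pairwise divergences are at most $2n\delta^2$.

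(b) Let $\Sigma=I$ and $\mu_k=(m_k,\delta Am_k)$. The divergences are at most $2n\lambda\delta^2$.

(c) Let $\Sigma=I$ and draw the $\mu_k$ independently from $N(0,4\lambda P_A)$, a randomization like that of Niu et al. (2024). The sample class means are sufficient. After scaling, they are $N(0,I+\theta P_A)$ with $\theta=4n\lambda/K$. The divergences equal
$$\frac{K\theta^2}{4(1+\theta)}\|P_A-P_{A'}\|_F^2\le Cn^2\lambda^2\delta^2/K .$$
If $K\ge C'd$, Lemma 1(b) shows that the drawn model belongs to $\mathcal P(\lambda)$ with probability at least $7/8$.

In each family, choose $\delta$ as large as the testing bound and the cap on $\delta$ permit. This gives the three terms of (i) in turn, each truncated at one, with probability at least $1/4-1/8$.

If $K<C'd$, family (c) is not needed. When $n\lambda\ge d$, we have $K/(n\lambda^2)\le C'/\lambda$. When $n\lambda<d$, family (b) already gives a constant lower bound. This proves (i).

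### Part II: Classification

Group the classes into $K'=\lfloor K/2\rfloor$ pairs $(j,\pm)$, with one class left over if $K$ is odd. Place group $j$ at $\varrho c_j$, where the $c_j\in\mathbb R^d\subset\mathbb R^p$ are distinct and $\varrho$ is large. The leftover class has mean equal to its location.

Write $x=X-\varrho c_j=(x_1,x_2)$. In class $(j,\pm)$, let $y\sim N(\pm w_j,I)$, where $y$ and $w_j$ are given by one of three families.

(a) $y=x+\delta(a^\top x_2)e_1$ and $w_j=e_1$. The vector $a$ ranges over the sparse packing.

(b) $y=x-\delta v_j$ and $w_j=e_1+\delta v_j$. The array $(v_j)$ ranges over a packing of $\{\pm d^{-1/2}\}^{dK'}$.

(c) $y=x$ and $w_j=(e_i,\delta Ae_i)$, where $i\in\{1,\ldots,l\}$, $i\equiv j\pmod l$ and $l=\lfloor\min\{d-1,1/(3\lambda)\}\rfloor$. The matrix $A$ ranges over a packing of $\{\pm(s-d)^{-1/2}\}^{(s-d)\times l}$, padded with zero rows.

In (a) and (b), choose the $c_j$ to span $\mathbb R^d$ affinely. In (c), choose them to span the coordinates $l+1,\ldots,d$ affinely. The pair directions then supply the other $l$ eigenvalues, each at least $2\lfloor K'/l\rfloor/K\ge1/(3l)\ge\lambda$. For large $\varrho$, all these models belong to $\mathcal P'(\lambda)$.

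The pairwise divergences are at most $Cn\delta^2$, whatever $\varrho$ is. The logarithms of the family sizes are at least $cs\log(p/s)$, $cdK$ and $csl$, respectively. If $l=0$, then $\min(d,1/\lambda)\le3$ and family (c) is not needed. It remains to show that the excess errors of any rule under two distinct members of a family sum to at least $c\delta^2$.

Let $\varphi$ be the standard normal density on $\mathbb R^p$. The two densities of pair $j$ are
$$f_\pm=\varphi(x)\exp\{q(x)\pm w_j^\top y\},\qquad q=(|x|^2-|y|^2-|w_j|^2)/2,$$
and $\int q^2\varphi\le C$. Write $w_j^\top y$ as a positive multiple of $g_j(x)=o_j^\top x-b_j$, with $|o_j|=1$. The multiple is at least $1/2$, so $|f_+-f_-|\ge\varphi e^q|g_j|$.

Mark the second member by primes. In each family, the map from the perturbation ($\delta a$, $\delta v_j$ or $\delta Ae_i$) to $(o_j,b_j)$ has an isometric derivative at zero and bounded second derivatives nearby. Hence
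$$K^{-1}\sum_j(|o_j-o_j'|^2+|b_j-b_j'|^2)\ge c\delta^2 .\tag{S5.1}$$

Fix $j$ and drop the subscript. Where $gg'<0$, any binary rule disagrees with one of the two Bayes rules. The two binary excess errors therefore sum to at least
$$\frac12\int_{gg'<0}\min(|g|,|g'|)\,e^{-|q|-|q'|}\varphi .\tag{S5.2}$$
Since $o+o'$ and $o-o'$ are orthogonal, there are orthonormal coordinates $z_1,z_2$ with
$$(g+g')/2=\alpha_1z_1-(b+b')/2,\qquad(g-g')/2=\alpha_2z_2-(b-b')/2 .$$
Here $\alpha_1\in[1/2,1]$ and $\alpha_2=|o-o'|/2$.

Under $\varphi$, the conditional mean of $q^2+q'^2$ given $(z_1,z_2)$ is a nonnegative polynomial of degree at most four with bounded expectation. It is therefore bounded on $[-1,1]^2$. By Jensen's inequality, the conditional mean of $e^{-|q|-|q'|}$ is at least $c$ on that square. Also,
$$\min(|g|,|g'|)I(gg'<0)=\tfrac12(|g-g'|-|g+g'|)_+ .$$
Integrating over the square, first in $z_1$, shows that (S5.2) is at least
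$$c\int_{-1}^1\{\alpha_2z_2-(b-b')/2\}^2dz_2\ge c(|o-o'|^2+|b-b'|^2).$$

Finally, a $K$-class rule induces a binary rule for pair $j$ by replacing every label other than $(j,+)$ with $(j,-)$. This does not increase its error on that pair. As $\varrho\to\infty$, the Bayes error converges to the Bayes error with the group revealed, uniformly over the finite family. For large $\varrho$, (S5.1) therefore shows that the two $K$-class excess errors sum to at least $c\delta^2$.

A classifier with excess error below $c\delta^2/2$ thus identifies the true member. Taking $\delta^2=c\min(1,n^{-1}\log|\mathcal A|)$ in each family $\mathcal A$ proves (ii). □
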